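# Optimal Distortion–Leakage Trade-offs for Convex Hulls in Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-like data are embedded into hyperbolic spaces because this can be done with small distortion. In federated classification via convex hulls, the privacy leakage of the embedded data is measured by its number of quantized extreme points. We ask whether distortion and leakage can both be small, and determine the trade-off between them. First, we show that the worst-case distortion of an $N$-vertex unweighted tree in the Poincaré disc, subject to leakage at most $k$, is $\Theta(\min\{\sqrt N,N/k\})$ for $4\le k\le N$. The disc therefore has no worst-case advantage over the Euclidean plane until about $\sqrt N$ points are revealed. Second, we show that any $N$ points in a hyperbolic space of fixed dimension can be re-embedded into the same space with distortion $O(N/k)$ and leakage $k$, at any fixed quantization level. In every dimension, the better of this construction and a Euclidean embedding is essentially optimal in the worst case. Third, we prove that every constant-distortion embedding of a complete binary tree has linear leakage, regardless of the dimension. Fourth, we show that every data set in the disc with leakage $k$ embeds into the Euclidean plane with distortion $18k$, which is optimal up to the constant.

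## 1 Introduction

Every weighted tree embeds into the Poincaré disc with distortion arbitrarily close to one (Sarkar, 2012). In the Euclidean plane, the worst-case distortion of an unweighted tree on $N$ vertices is $\Theta(\sqrt N)$ (Babilon et al., 2003). This gap is a principal reason for learning from hierarchical data in hyperbolic spaces.

Prakash et al. (2024) introduced a federated classifier for such data. Their clients transmit the quantized extreme points of the convex hulls of their classes, and the number of transmitted points serves as the measure of privacy leakage. For $N$ uniform points in a fixed disc, they bound the expected number of extreme points by $O(N^{1/3})$. Their bounds after quantization never exceed $O(\sqrt N)$.

Uniform points in a fixed disc, however, are Euclidean up to constant distortion. In an accurate Sarkar embedding of a tree, by contrast, every leaf is an extreme point. This raises a question: *how much distortion must one accept if only $k$ of the $N$ points may be revealed?* To the best of our knowledge, the question has not been studied before. Our contributions are as follows.

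- We determine the answer for unweighted trees in the disc. It is $\Theta(\min\{\sqrt N,N/k\})$, with or without quantization.
- We describe a hull reduction algorithm for arbitrary hyperbolic data that achieves distortion $O(N/k)$ without increasing the dimension. Together with a matching lower bound, it reduces the worst-case trade-off for weighted trees and for general point sets to a purely Euclidean quantity.
- We prove lower bounds whose constants do not depend on the dimension, the quantizer, or the division of the data among clients.
- We show that, on any individual data set with leakage $k$, the disc improves on the plane by a factor of at most $18k$. A factor of order $k$ does occur.

## 2 Related Works

**Embeddings of Trees.** Every $N$-point metric embeds into the line with distortion $O(N)$ (Matoušek, 1990). Weighted trees with $\ell$ leaves embed into $\mathbb R^d$ with distortion $O_d(\ell^{1/(d-1)})$ (Gupta, 2000). In Hilbert space, the worst case for trees is $\Theta(\sqrt{\log\log N})$ (Bourgain, 1986; Matoušek, 1999). Our bound $O(N/k)$ interpolates between the line embedding, for $k=2$, and Sarkar's embedding, for $k=N$. Sala et al. (2018) study a different cost of accurate hyperbolic embeddings, namely numerical precision. Carpenter et al. (2018) give algorithms for embedding graphs into subdivisions of a fixed graph.

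**Convex Hulls in Hyperbolic Spaces.** The hull of $k$ points has volume $O(k)$ (Benjamini & Eldan, 2011), and it lies within distance $\sinh^{-1}(1)$ of the segments joining these points (Duchesne & Simon, 2026, Proposition 2.1). Kisfaludi-Bak & van Wordragen (2026) decompose a convex $k$-gon into $O(k)$ thin necks and thick parts. Our Lemma 5.4 is a coarse, dimension-free analogue of their decomposition. These results describe the hull of a given point set, whereas we optimize the hull over all embeddings of a metric.

## 3 Embeddings in Hyperbolic Spaces

A map $f$ from a metric space $(X,\rho)$ has *distortion* at most $D$ if, for some $a>0$ and all $p,q\in X$,
$$a\rho(p,q)\le \operatorname{dist}(f(p),f(q))\le Da\rho(p,q).$$
Since the scale $a$ is free, we normalize the curvature to $-1$.

For $d\ge2$, we use the half-space model $\mathbb H^d=\{(x,y):x\in\mathbb R^{d-1},\ y>0\}$, which is isometric to the Poincaré ball. Its distance satisfies
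$$\cosh d_H\big((x,y),(x',y')\big)=\frac{\|x-x'\|^2+y^2+y'^2}{2yy'}.\tag{1}$$
When $y=y'$, this becomes
$$\sinh(d_H/2)=\|x-x'\|/(2y).\tag{2}$$
The function $t(x,y)=\ln y$ is $1$-Lipschitz, and it is an isometry on each vertical line. We write $\operatorname{conv}Y$ for the geodesic convex hull of $Y$, and $\operatorname{ext}Y$ for the set of its extreme points.

We use the following known facts.

**(F1)** The distance to a closed convex set is a convex function, and the nearest-point projection onto the set is $1$-Lipschitz (Bridson & Haefliger, 1999, Chapter II.2).

**(F2)** The Klein model maps a hyperbolic ball of radius $1$ onto a Euclidean ball with distortion at most $\cosh^2 1<3$. It maps geodesics to straight segments.

**(F3)** Draw a weighted tree in $\mathbb H^2$ with geodesic edges of $\tau$ times their given lengths, and with equal angles around each vertex. As $\tau\to\infty$, the distance between vertices $p$ and $q$ is $\tau\rho(p,q)-O(1)$. This is the construction of Sarkar (2012). The estimate follows by induction along paths from the hyperbolic law of cosines.

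**(F4)** Every unweighted $N$-vertex tree embeds into $\mathbb R^2$ with distortion $O(\sqrt N)$ (Babilon et al., 2003). The complete binary tree of height $h$ requires distortion $\Omega(\sqrt{\log h})$ in Hilbert space (Bourgain, 1986).

## 4 Distortion and Leakage: Problem Formulations and Solutions

We now formulate the problem and outline the solution.

1. **Data Model.** We consider three classes of finite metric spaces: unweighted trees $\mathcal U$, weighted trees $\mathcal W$, and subsets $\mathcal H$ of $\mathbb H^d$. Every vertex of a tree is a data point. As in Prakash et al. (2024), one global embedding is chosen before the data are divided among the clients.

2. **Privacy Leakage.** We use the measure introduced in that work.

   **Definition 1 ($\epsilon$-Convex hull complexity).** Given a quantizer $Q:\mathbb H^d\to\mathbb H^d$ that moves each point by at most $\epsilon$, let $K_\epsilon(Y)=|\operatorname{ext}Q(\operatorname{ext}Y)|$.

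   Thus $K_0(Y)$ is the number of extreme points, and $K_\epsilon\le K_0$. Our lower bounds hold for every quantizer with $\epsilon\le1$. For upper bounds with $\epsilon>0$, we let $Q$ round to a nearest point of a maximal $\epsilon/2$-separated set. Its bins have diameter at most $\epsilon$, and a set of bounded diameter meets $O_{d,\epsilon}(1)$ of them.

   **Definition 2 (Summary).** A finite set $V$ is a *summary* of $Y$ if every point of $Y$ is within distance $1$ of $\operatorname{conv}V$.

   By (F1), the quantized hull is a summary whenever $\epsilon\le1$. So is the union of the quantized hulls of all classes at all clients. A lower bound for summaries is therefore a lower bound on the total leakage of the federated protocol.

   **Definition 3 (Trade-off function).** For a class $\mathcal C$, let $\Delta_{\mathcal C}(N,k)$ be the supremum, over $N$-point spaces $X\in\mathcal C$, of the infimal distortion of a map $f:X\to\mathbb H^d$ with $K_\epsilon(f(X))\le k$. Let $E_{\mathcal C}(N)$ be the corresponding quantity for unconstrained maps into $\mathbb R^d$.

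3. **Hiding Points.** Points on a geodesic contribute at most two extreme points. We therefore form about $N/m$ groups of $O(m)$ points, and try to move each group onto a ray. A group may have no room for a ray because other points surround it. A counting argument shows that such points can stay where they are.

4. **Forcing Leakage.** An embedding that improves on Euclidean space cannot fit inside a unit ball, so its scale is bounded from below. At such scales, the hull of $k$ points branches in only $k-1$ places. Every sufficiently long three-legged subtree must pass through one of them.

## 5 Detailed Explanations and Main Results

### 5.1 The Distortion–Leakage Trade-off

**Theorem 5.1.**

*(a) Let $d=2$, $0\le\epsilon\le1$ and $4\le k\le N$. Then, with absolute constants,*
$$\Delta_{\mathcal U}(N,k)=\Theta\big(\min\{\sqrt N,\ N/k\}\big).$$

*(b) Let $d\ge2$, $0<\epsilon\le1$, $2\le k\le N$ and $\mathcal C\in\{\mathcal W,\mathcal H\}$. Then*
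$$\tfrac1{80}\min\{E_{\mathcal C}(\lfloor N/2\rfloor),\,N/k\}\ \le\ \Delta_{\mathcal C}(N,k)\ \le\ C(d,\epsilon)\min\{E_{\mathcal C}(N),\,N/k\}.$$

*(c) For all $d\ge2$, $0\le\epsilon\le1$ and $2\le k\le N$,*
$$\Delta_{\mathcal U}(N,k)\ge\tfrac1{80}\min\{N^{1/d},\,N/k\}.$$

In particular, for fixed $d$ and $\epsilon\in(0,1]$, the answer is $\Theta(N/k)$ for all three classes when $k\ge N^{1-1/d}$. The proof, given in Appendix E, combines the results of the next two subsections.

### 5.2 Hull Reduction

Our algorithm uses two lemmas on general metric spaces, both proved in Appendix A. The first is a form of the line embedding of Matoušek (1990).

**Lemma A.1.** *Let $(S,\rho)$ be a finite metric space and let $b\in S$. There is a map $\ell:S\to[0,\infty)$ with $\ell(b)=0$ such that*
$$\rho(p,q)\le|\ell(p)-\ell(q)|\le 8|S|2^i$$
*whenever $i\in\mathbb Z$ and $p,q$ are joined by a chain in $S$ with steps shorter than $2^i$. In particular, $\ell$ is $16|S|$-Lipschitz.*

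**Lemma A.2.** *Let $(X,\rho)$ have $N$ points and let $1\le m<N$ be an integer. One can partition $X$ into clusters, each with a weight $w$ that is an integer power of two, and collect the clusters into at most $2N/m$ groups, with the following properties. Here $w(p)$ denotes the weight of the cluster of $p$.*

*(i) Points $p,q$ in different clusters satisfy $\rho(p,q)\ge\max\{w(p),w(q)\}$.*

*(ii) Each group $G$ lies in a set $S_G\subseteq X$ of at most $6m$ points, within which any $p,q\in G$ are joined by a chain with steps shorter than $2\max\{w(p),w(q)\}$.*

By (i), moving each cluster a distance $O(mw)$ expands distances between clusters by only $O(m)$.

To find room for the clusters, we use the standard binary tiling of $\mathbb H^d$, due to Böröczky. For a half-open dyadic cube $I\subset\mathbb R^{d-1}$ with side $|I|$ and center $c_I$, its *box* is $W(I)=I\times[|I|,2|I|)$. The boxes partition $\mathbb H^d$ and are congruent. Let $\beta=\beta(d)$ be their diameter.

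The algorithm marks cubes. A point is *covered* if it lies in the box of a marked cube. A cube is *free* if it contains no marked cube, itself included. A marked cube is *open* if one of its $2^{d-1}$ children is free.

> **Algorithm 1: Hull Reduction**
>
> **Input:** $X\subset\mathbb H^d$ and an integer $1\le m<|X|$.
>
> 1. Form the clusters and groups of Lemma A.2.
> 2. Mark every cube whose box contains a point $p\in X$ with $mw(p)\le1$.
> 3. **While** some group $G$ has an uncovered point and owns no open cube:
>    - Choose an uncovered $b\in G$ of least weight, and mark the cube $I$ with $b\in W(I)$.
>    - Make $b$ the base of $G$, and make $I$ the only cube owned by $G$.
> 4. **For** each group $G$ that still has an uncovered point:
>    - Choose a free child $J$ of its cube. Apply Lemma A.1 to $S_G$ and the base of $G$ to obtain $\ell$.
>    - For every $p\in G$ whose cluster contains an uncovered point, set $f(p)=(c_J,\ |J|e^{-\ell(p)-2\beta-3})$.
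> 5. Set $f(p)=p$ for all other points, and **return** $f$.

**Theorem 5.2.** *For any $N$ points in $\mathbb H^d$, Algorithm 1 returns a non-contracting, $O_d(m)$-Lipschitz map whose image lies in a union of $O_d(N/m)$ boxes and geodesic rays. Consequently, for $\epsilon>0$, every subset $Y$ of the image has $K_\epsilon(Y)=O_{d,\epsilon}(N/m)$.*

The proof is in Appendix B. Since the bound holds for every subset, it applies to each class at each client. For trees and for Euclidean planar data, no quantization is needed.

**Theorem 5.3.** *(a) For $2\le k\le N$, every weighted $N$-vertex tree embeds into $\mathbb H^2$ with distortion $O(N/k)$ and at most $k$ extreme points.*

*(b) Every finite subset of $\mathbb R^2$ embeds into $\mathbb H^2$ with distortion $O(1)$ and at most four extreme points.*

The proof is in Appendix C.

### 5.3 Lower Bounds on the Leakage

The following lemma locates the places where a convex hull can branch.

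**Lemma 5.4.** *Let $V\subset\mathbb H^d$ be finite and nonempty. There are at most $|V|-1$ sets of diameter less than $5$, called hubs, such that every connected set $U\subseteq\operatorname{conv}V$ avoiding the hubs satisfies*
$$d_H(p,q)\le|t(p)-t(q)|+4\qquad\text{for all }p,q\in U.$$

An *$L$-tripod* consists of three paths of $L$ edges that share an endpoint and are otherwise disjoint.

**Theorem 5.5.** *Let $(T,\rho)$ be an unweighted tree containing $n$ $L$-tripods at pairwise distance at least $L$. Suppose that $f:T\to\mathbb H^d$ satisfies*
$$s\rho(p,q)\le d_H(f(p),f(q))\le\Lambda\rho(p,q)\quad\text{for all }p,q,$$
*and that $sL>\Lambda+7$. Then every summary of $f(T)$ has more than $n$ points.*

The hard instances for Theorem 5.1 depend on $k$. Theorem 5.5 also applies to the standard model of a hierarchy.

**Theorem 5.6.** *If the complete binary tree on $N$ vertices is embedded into a hyperbolic space of any dimension with distortion $D$, then every summary of the image has at least $N\cdot2^{-2^{O(D^2)}}$ points.*

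All three statements are proved in Appendix D.

### 5.4 Data Sets with Small Leakage

Our last result compares the disc and the plane on each individual data set.

**Theorem 5.7.** *If $Y\subset\mathbb H^2$ has a summary of $k$ points, then $Y$ embeds into $\mathbb R^2$ with distortion at most $18k$. Conversely, for each $k\ge2$, some unweighted tree embeds into $\mathbb H^2$ with distortion $2$ and $k$ extreme points, but requires distortion at least $k/5$ in $\mathbb R^2$.*

The proof is in Appendix F. In view of (F3), the theorem extends the planar case of the bound of Gupta (2000) from trees with $k$ leaves to convex polygons with $k$ vertices.

## 6 Conclusion

Small convex hull complexity and small distortion are competing requirements. In the worst case, a leakage budget of $k$ allows distortion $O(N/k)$, and one can do better only to the extent that a Euclidean embedding already does. Constant distortion forces linear leakage even for binary trees in unbounded dimension.

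The results have three limitations. Our embeddings preserve distances approximately, but need not preserve linear separability of the classes. For general point sets, the constant in Theorem 5.2 depends on $\epsilon$, and we have not proved an analogue for $\epsilon=0$. Finally, we do not evaluate the Euclidean quantities $E_{\mathcal W}$ and $E_{\mathcal H}$. It would also be interesting to know whether Theorem 5.7 extends to $\mathbb H^d$ and $\mathbb R^d$ with distortion $O_d(k^{1/(d-1)})$.

## References

- R. Babilon, J. Matoušek, J. Maxová, P. Valtr. Low-distortion embeddings of trees. *J. Graph Algorithms Appl.* 7:399–409, 2003.
- I. Benjamini, R. Eldan. Convex hulls in the hyperbolic space. arXiv:1105.6017, 2011.
- J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.* 56, 1986.
- M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
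- T. Carpenter, F. Fomin, D. Lokshtanov, S. Saurabh, A. Sidiropoulos. Algorithms for low-distortion embeddings into arbitrary 1-dimensional spaces. *SoCG*, 2018.
- B. Duchesne, C.-L. Simon. The variety of group actions on all algebraic real hyperbolic spaces. arXiv:2603.03863, 2026.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
- A. Gupta. Embedding tree metrics into low-dimensional Euclidean spaces. *Discrete Comput. Geom.* 24, 2000.
- S. Kisfaludi-Bak, G. van Wordragen. Fast thick-thin decomposition for sparse spanners on hyperbolic surfaces. arXiv:2608.04585, 2026.
- J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.* 31:589–600, 1990.
- J. Matoušek. On embedding trees into uniformly convex Banach spaces. *Israel J. Math.* 114, 1999.
- S. Prakash, J. Sima, C. Pan, E. Chien, O. Milenkovic. Federated classification in hyperbolic spaces via secure aggregation of convex hulls. *TMLR*, 2024. arXiv:2308.06895.
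- F. Sala, C. De Sa, A. Gu, C. Ré. Representation tradeoffs for hyperbolic embeddings. *ICML*, 2018.
- R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing 2011*, Springer, 2012.

## A Line Embeddings and Clusters

For a finite metric space and $i\in\mathbb Z$, let $\Gamma_i$ be the graph joining all pairs at distance less than $2^i$. A *tour* of a tree is a closed walk that uses each edge twice.

**Proof of Lemma A.1.** By induction on $i$, we order each component $H$ of $\Gamma_i$ so that consecutive distances sum to at most $8|H|2^i$, and so that $b$ comes first if $b\in H$. For very negative $i$, all components are singletons.

For the inductive step, take a tour of a spanning tree of $H$ in $\Gamma_i$, starting at $b$ if $b\in H$. Its length is at most $2|H|2^i$. List the components $H_1,H_2,\dots$ of $\Gamma_{i-1}$ inside $H$ in order of first visit, and let $z_j$ be the first visited point of $H_j$. Concatenate their orderings.

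The step from $H_j$ to $H_{j+1}$ has length at most
$$\operatorname{diam}H_j+\rho(z_j,z_{j+1})+\operatorname{diam}H_{j+1}.$$
Since $\operatorname{diam}H_j\le|H_j|2^{i-1}$, these steps sum to at most $3|H|2^i$. The steps inside the $H_j$ sum to at most $4|H|2^i$. This completes the induction.

Let $\ell$ be the cumulative distance along the final ordering of $S$. It is non-contracting by the triangle inequality. Every component of every $\Gamma_i$ is an interval of this ordering, which gives the upper bound. For the Lipschitz bound, choose $i$ with $2^{i-1}\le\rho(p,q)<2^i$. ∎

**Proof of Lemma A.2.** For $p\in X$, take the largest $i$ for which the component of $p$ in $\Gamma_i$ has at most $m$ points. This component is the cluster of $p$, and its weight is $2^i$. All its points give the same $i$, so the clusters partition $X$. Property (i) is immediate.

We next arrange the clusters in a rooted forest. A cluster of weight $2^i$ lies in a component $H$ of $\Gamma_{i+1}$ with more than $m$ points. This $H$ is a union of clusters of weight at most $2^i$. Contract these clusters, and run a breadth-first search in $H$ from those of weight less than $2^i$. If there are none, declare one cluster of $H$ a root and start from it.

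Do this for all such $i$ and $H$. Each non-root cluster of weight $2^i$ receives a parent of weight at most $2^i$, and a linking edge to it shorter than $2^{i+1}$. The parent has smaller weight or smaller search depth, so there are no cycles.

Add to the linking edges a spanning tree of each cluster, with edges shorter than its weight. We obtain a forest on $X$. Each of its trees has more than $m$ points, because it contains the set $H$ of its root. A forest path from $p$ to $q$ visits only their clusters and ancestors of these. All its edges are therefore shorter than $2\max\{w(p),w(q)\}$.

Consider a tree of this forest with $\nu>m$ points, and take a tour of it. Whenever the tour enters a cluster for the first time, insert a tour of that cluster, which has fewer than $2m$ steps. The resulting walk has fewer than $4\nu$ positions. Cut it into at most $\lceil\nu/m\rceil\le2\nu/m$ windows of at most $4m$ positions.

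The clusters first entered in one window form a group $G$. Let $S_G$ be the set of points visited in that window and in the next $2m$ positions. Then $G\subseteq S_G$ and $|S_G|\le6m$. Since $S_G$ is connected in the forest, it contains the forest path between any two points of $G$. This proves (ii). ∎

## B Proof of Theorem 5.2

Write $\rho=d_H$ on $X$, and let $n\le2N/m$ be the number of groups. Each iteration of Step 3 covers a new point, so the loop terminates. At that time every group with an uncovered point owns an open cube, and Step 4 is well defined.

**Number of boxes.** By Lemma A.2(ii), the points of one group with $mw\le1$ form a set of diameter at most $12$. By volume, such a set meets at most $\gamma=\gamma(d)$ boxes. Step 2 therefore marks at most $\gamma n$ cubes.

A group gives up a cube only when it is not open, and such a cube never becomes open again. Hence, at the end, every open cube was marked in Step 2 or is owned by a group. There are at most $(\gamma+1)n$ open cubes.

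Order the marked cubes by inclusion, obtaining a forest. Its leaves are open. A marked cube that is not open has at least two immediate successors, because each of its $2^{d-1}\ge2$ children contains a marked cube. There are no more such cubes than leaves. Thus at most $2(\gamma+1)n$ cubes are marked.

The image lies in their boxes and on at most $n$ rays. Each box meets $O_{d,\epsilon}(1)$ bins, and each ray contains at most two extreme points of any subset of the image. This gives the bound on $K_\epsilon$.

**Expansion.** Let $p$ be moved in Step 4. Let $b$, $I$ and $J$ be the base, cube and chosen child of its group, and put $o=(c_J,|J|)$. The closures of $W(I)$ and $W(J)$ meet, so $d_H(b,o)\le2\beta$. Hence
$$d_H(p,o)\le\ell(p)+2\beta.\tag{3}$$

The cluster of $p$ contains a point that is uncovered at the end. That point was also uncovered after Step 2 and when $b$ was chosen. Therefore $mw(p)>1$ and $w(b)\le w(p)$. Lemmas A.1 and A.2(ii) now give $\ell(p)\le96mw(p)$, and so
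$$d_H(p,f(p))\le2\ell(p)+4\beta+3\le(195+4\beta)\,mw(p).$$

For $p,q$ in different clusters, this estimate and Lemma A.2(i) imply $d_H(f(p),f(q))=O_d(m)\rho(p,q)$. Points of the same cluster are either both fixed, or are mapped to distance $|\ell(p)-\ell(q)|\le96m\rho(p,q)$.

**Non-contraction.** Call $J\times(0,|J|)$ the *shadow* of $J$. We claim that every $z$ outside this shadow satisfies
$$d_H(f(p),z)\ge d_H(p,o)+d_H(o,z).\tag{4}$$

Apply an isometry so that $c_J=0$ and $|J|=1$. Write $z=(x,y)$, $R^2=\|x\|^2+y^2$ and $\lambda=\ell(p)+2\beta+3$. Then $R^2\ge1/4$, and (1) gives
$$\cosh d_H(f(p),z)\ge e^\lambda\frac{R^2}{2y}\ge\frac{e^\lambda}5\cdot\frac{R^2+1}{2y}=\frac{e^\lambda}5\cosh d_H(o,z).$$
Thus $d_H(f(p),z)\ge\lambda+d_H(o,z)-\ln10$. Since $\ln10<3$, (4) follows from (3).

A fixed point $q$ lies in the box of a marked cube. If $q$ were in the shadow of $J$, that cube would be contained in the free cube $J$. So (4) applies with $z=q$, and gives $d_H(f(p),q)\ge\rho(p,q)$.

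Next, let $q$ be a moved point of another group, with data $I'$, $J'$ and $o'$. Cubes are unmarked when they are chosen, so $I\ne I'$ and hence $J\ne J'$. If $J'\subsetneq J$, then the marked cube $I'$ lies in $J$, which is impossible. By symmetry, $J$ and $J'$ are disjoint. Applying (4) twice yields
$$d_H(f(p),f(q))\ge d_H(p,o)+d_H(o,f(q))\ge d_H(p,o)+d_H(o,o')+d_H(o',q)\ge\rho(p,q).$$

Finally, moved points of the same group are not contracted, by Lemma A.1. ∎

## C Proof of Theorem 5.3

**(a)** If $k<8$, place the whole tree on a geodesic using Lemma A.1. Otherwise, let $m=\lceil8N/k\rceil$.

We use a standard partition of the edges. Root the tree and take a lowest vertex with at least $m$ edges below it. Each branch at this vertex has at most $m$ edges, so some union of branches has between $m$ and $2m$ edges. Remove this union and repeat. Together with the remainder, we obtain $n\le N/m+1$ edge-disjoint subtrees, each with at most $2m+1$ vertices.

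Replace each subtree by the weighted path on the same vertices given by Lemma A.1. The resulting graph $T'$ is connected and has $N-1$ edges, so it is a tree. A path of the original tree splits into portions lying in distinct subtrees. Replacing each portion by the corresponding subpath gives a walk in $T'$ with no repeated edge, which is the path in $T'$ between the same endpoints. Hence $\rho\le\rho_{T'}\le48m\rho$.

The tree $T'$ has at most $2n$ leaves, and so at most $4n\le k$ vertices of degree other than two. Draw it by (F3) with distortion at most $2$. A vertex of degree two has angle $\pi$ and is not extreme.

**(b)** Assume there are at least two points, and normalize a diametral pair to be $(0,0)$ and $(1,0)$. The set then lies in $[0,1]\times[-1,1]$. Put $\mu(x)=\min\{x,1-x\}$.

Radial rescaling about $(1/2,0)$ gives a fixed bi-Lipschitz map of this rectangle onto the rhombus $|y|\le\mu(x)$, and it fixes the diametral pair. Follow it by the shear $(x,y)\mapsto(x,y+\mu(x))$. The points now lie in the triangle $0\le y\le2\mu(x)$.

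The upper boundary of their hull is the graph of a concave, piecewise linear function $\varphi$ with $0\le\varphi\le2\mu$. Thus $\varphi$ is $2$-Lipschitz, and its breakpoints come from data points. Counting $0$ and $1$ as breakpoints, take consecutive ones $u\le1/2<v$. Let $\psi$ be the continuous function that equals $2\mu$ outside $(u,v)$ and is linear on $[u,v]$. It is concave and $2$-Lipschitz, and $\psi\ge\varphi$.

The shear $(x,y)\mapsto(x,y+\psi(x)-\varphi(x))$ has bounded distortion. It sends the points into the polygon $0\le y\le\psi(x)$. This polygon has at most four vertices, all of which are images of data points. Shrink the configuration and transfer it to $\mathbb H^2$ by (F2). ∎

## D Proofs of the Lower Bounds

Let $P=\operatorname{conv}V$, and let $A\subset\mathbb R^{d-1}$ be the set of $x$-coordinates of the points of $V$. We first observe that
$$\operatorname{dist}(x,A)\le y\qquad\text{for all }(x,y)\in P.\tag{5}$$
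Indeed, suppose $\delta=\operatorname{dist}(x,A)>0$. The set $\{(x',y'):\|x'-x\|^2+y'^2\ge\delta^2\}$ is a hyperbolic half-space containing $V$. It therefore contains $(x,y)$.

**Proof of Lemma 5.4.** List $A$ in farthest-point order (Gonzalez, 1985). That is, $a_1$ is arbitrary, and $a_j$ is a point of $A$ at maximal distance $r_j$ from $\{a_1,\dots,a_{j-1}\}$. Let $C_j=\{(x,y):\|x-a_j\|\le2y\}$. By (2), a point $(x,y)\in C_j$ is within $2\sinh^{-1}(1)<1.8$ of $(a_j,y)$. Hence
$$d_H(p,q)\le|t(p)-t(q)|+3.6\qquad\text{for }p,q\in C_j.\tag{6}$$
For $j\ge2$, define the hub $Z_j=C_j\cap\{r_j/4\le y\le r_j\}$. By (6), its diameter is at most $\ln4+3.6<5$.

Put $P_1=P\cap C_1$, and $P_j=P\cap C_j\cap\{y\le r_j\}$ for $j\ge2$. These closed sets cover $P$. To see this, take $(x,y)\in P$ and the least $j$ with $(x,y)\in C_j$, which exists by (5). Some $a\in A$ is within $y$ of $x$. If $j\ge2$, then $a$ is farther than $y$ from each of $a_1,\dots,a_{j-1}$, so $r_j>y$.

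If $(x,y)\in P_i\cap P_j$ with $i<j$, then $y\le r_j\le\|a_i-a_j\|\le4y$, and the point lies in $Z_j$. A connected subset of $P$ avoiding the hubs is thus partitioned by finitely many relatively closed sets. It must lie in a single $P_j$, where (6) applies. ∎

**Proof of Theorem 5.5.** Let $V$ be a summary, and let $g$ be $f$ followed by projection onto $P$. By (F1),
$$s\rho(p,q)-2\le d_H(g(p),g(q))\le\Lambda\rho(p,q).$$
For the $i$th tripod, join the $g$-images of adjacent vertices by geodesic segments. This gives a connected set $U_i\subseteq P$, each point of which is within $\Lambda/2$ of a vertex image. Distinct sets $U_i$ are at distance at least $sL-2-\Lambda>5$. Thus no hub meets two of them.

Suppose that $U_i$ avoids the hubs, and put $z=t\circ g$. Label the tips of the tripod so that $z(u_1)\le z(u_2)\le z(u_3)$. Since $z$ changes by at most $\Lambda$ along an edge, the path from $u_1$ to $u_3$ contains a vertex $v$ with $|z(v)-z(u_2)|\le\Lambda/2$. But $\rho(v,u_2)\ge L$, so Lemma 5.4 gives $sL-2\le\Lambda/2+4$, a contradiction.

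Every $U_i$ therefore meets a hub of its own, and $n\le|V|-1$. ∎

**Proof of Theorem 5.6.** By (F4), there is $h=2^{O(D^2)}$ such that the complete binary tree of height $h$ has no Euclidean embedding of distortion $3D$. Let $L=\lceil D(1+7h)\rceil$, and let $H$ be the height of the given tree. We show that every summary has at least $N/2^{3L+1}$ points. This is trivial if $H<3L$, so assume $H\ge3L$.

Let $s$ and $\Lambda=Ds$ be the lower and upper constants of the embedding. By (F2), the image of a subtree of height $h$ does not lie in a unit ball. Hence $Dsh>1$, and $sL>\Lambda+7$.

For each vertex at depth $H-3L$, choose a descendant at depth $H-L$. Take an $L$-tripod centered there, with two legs going down and one going up. These $2^{H-3L}\ge N/2^{3L+1}$ tripods are at pairwise distance at least $2L$, so Theorem 5.5 applies. ∎

## E Proof of Theorem 5.1

**Upper bounds.** For (a), Theorem 5.3(a) gives $O(N/k)$. Composing (F4) with Theorem 5.3(b) gives $O(\sqrt N)$.

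For (b), shrink a Euclidean embedding and transfer it into a single bin by (F2). This shows $\Delta_{\mathcal C}(N,k)\le3E_{\mathcal C}(N)$. For $\mathcal W$, the bound $O(N/k)$ is Theorem 5.3(a). For $\mathcal H$, Theorem 5.2 gives $K_\epsilon\le C_1N/m$ with $C_1=C_1(d,\epsilon)$. If $k\ge2C_1$, take $m=\lceil C_1N/k\rceil<N$. Otherwise, place all points on a geodesic by Lemma A.1.

**Lower bounds.** Let $D$ be the lower bound claimed in (b) or (c). We may assume $D\ge1$. We first choose a space $X_0$ in the relevant class that has $\lfloor N/2\rfloor$ points and no embedding into $\mathbb R^d$ of distortion $3D$.

For (b), such a space exists by the definition of $E_{\mathcal C}$. For (c), take a star. In a non-contracting, $3D$-Lipschitz embedding of the star, the open balls of radius $1/2$ around the images are disjoint and lie in a ball of radius $3D+1/2$. This would imply $\lfloor N/2\rfloor\le(7D)^d\le N/4$, which is false.

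Choose $R$ such that $X_0$ lies within distance $R$ of one of its points, taking $R=1$ for the star. Put $L=\lceil9D\rceil$ and $n=\lfloor N/(8L)\rfloor$. Form a tree $T$ from $n$ $L$-tripods by joining a tip of each to a tip of the next with a path of $L$ edges. If $n=0$, let $T$ be a single vertex. In both cases $|T|\le N/2$.

Now form an $N$-point space $X$ in the class that contains $X_0$ and a disjoint copy of $T$ on which
$$\tau\rho_T\le\rho\le2\tau\rho_T,\qquad\text{where }\tau\ge R.$$
For trees, give the edges of $T$ length $\tau=R$, join $T$ to $X_0$ by an edge, and pad with leaves. When $X_0$ is the star, all edges can have length one. For $\mathcal H$, obtain the copy from (F3) and pad with arbitrary points.

Suppose $f:X\to\mathbb H^d$ has lower and upper constants $a$ and $Da$. If $DaR\le1$, then $f(X_0)$ lies in a unit ball, contrary to (F2) and the choice of $X_0$. Thus $Da\tau>1$.

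On $T$, the map has constants $s=a\tau$ and $\Lambda=2Da\tau$, and
$$sL\ge9Da\tau>\Lambda+7.$$
By Theorem 5.5, every summary of $f(X)$ has at least $n+1>N/(8L)\ge N/(80D)\ge k$ points. Hence $K_\epsilon(f(X))>k$. This proves the lower bounds in (b) and (c). The lower bound in (a) is the case $d=2$ of (c). ∎

## F Proof of Theorem 5.7

Let $a_1,\dots,a_k$ be the $x$-coordinates of the points of the summary. The signed distance to the vertical geodesic over $a_j$ is
$$h_j(x,y)=\sinh^{-1}\frac{x-a_j}{y},$$
and it is $1$-Lipschitz. Define
$$F=\sum_{j=1}^kh_j,\qquad\Phi=(kt,\,F).$$
The first coordinate plays the role of the scaled depth in the tree drawings of Babilon et al. (2003). The map $\Phi$ is $\sqrt2\,k$-Lipschitz.

Let $p=(x,y)$ and $q=(x',y')$ belong to $Y$, and put $\tilde q=(x',y)$. By (5), some $j$ satisfies $|h_j(p)|\le1+\sinh^{-1}(1)<2$. Write $u=h_j(p)$, $v=h_j(\tilde q)$ and $\delta=|u-v|$. By (2),
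$$\sinh\frac{d_H(p,\tilde q)}2=\frac{|\sinh u-\sinh v|}2=\cosh\frac{u+v}2\,\sinh\frac\delta2\le\frac{e^2}2\sinh\delta\le\sinh4\delta.$$
Here we used $\cosh\frac{u+v}2\le\cosh(2+\frac\delta2)\le e^2\cosh\frac\delta2$.

All the functions $h_i$ increase with $x$, so $\delta\le|F(p)-F(\tilde q)|$. Moreover, $d_H(\tilde q,q)=|t(p)-t(q)|$. It follows that
$$d_H(p,q)\le8|F(p)-F(q)|+(8k+1)|t(p)-t(q)|\le9\sqrt2\,\|\Phi(p)-\Phi(q)\|.$$
The distortion of $\Phi$ on $Y$ is therefore at most $18k$.

For the converse, take a fan of $k$ paths with a common endpoint, each having $R=k^2$ edges. By (F3), it embeds into $\mathbb H^2$ with distortion $2$ and only its $k$ tips extreme. Planar embeddings of fans were studied by Babilon et al. (2003), and we include the short estimate that we need.

Consider a non-contracting, $D$-Lipschitz embedding into $\mathbb R^2$ with the center at the origin. We may assume $D\le k$. On each path, take the first vertex whose image has norm at least $R$. Its norm is at most $R+D$, and its depth is at least $R/D$. Two of these $k$ images subtend an angle of at most $2\pi/k$ at the origin. Comparing their distances in the tree and in the plane gives
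$$\frac{2k^2}{D}\le2D+\frac{2\pi R}{k}\le2(1+\pi)k.$$
Thus $D\ge k/(1+\pi)>k/5$. ∎
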